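\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bz}{\mathbf z}
\newcommand{\ve}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Random selection of particles in Wasserstein distance:\\ sharp rates and first-passage percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

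\begin{document}
\maketitle

\begin{abstract}
In this work we determine how far a particle system moves, in squared $2$-Wasserstein distance, when $m$ of its $N$ particles are discarded at random. This step is used to speed up consensus-based optimization, where its error has been bounded by the variance of the system times $m/N$. We show that the error is governed by the Fermat distance, the shortest-path metric in which a link costs its squared length. For an arbitrary ensemble, this metric gives the error exactly when $m=1$, and it can replace the squared distances in the variance bound for all $m\le N/2$. For independent particles with a continuous positive density on a box, we find the order of the expected error for all $m\le N/2$ in every dimension $d$. It is $\frac mN(mN)^{-1/d}$ for $d\ge3$, and it has the Monte Carlo order only for $d=1$. For sparse discarding we obtain the exact asymptotics, which involve the time constant of Euclidean first-passage percolation. The results are finally transferred to the consensus dynamics with memory and common noise.
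\end{abstract}

\tableofcontents

\section{Introduction}

Particle methods for global optimization pay for one evaluation of the objective per particle and per iteration. In Consensus-Based Optimization (CBO) \cite{PTTM} the particles gather around a weighted mean, and a large population becomes less useful as they do so. It was therefore proposed in \cite{FHPS} to discard randomly chosen particles during the computation.

Borghi, Grassi and Pareschi \cite{BGP} combined this random selection with memory effects and measured its impact in the $2$-Wasserstein distance. If $\mu_N$ is the empirical measure of an ensemble $\bz$ of $N$ particles, and $\mu_S$ is the one left after discarding $m$ of them, they proved that
\begin{equation}\label{eq:BGP}
\EE\, W_2^2(\mu_N,\mu_S)\le 2\var(\bz)\,\frac{m}{N-1}.
\end{equation}
They also noted that Monte Carlo integration would suggest the smaller order $m/N^2$, and that simulations with uniform points in a cube speak against it \cite[Section 4.3]{BGP}. We ask what the true size of this error is, and which feature of the ensemble determines it.

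The theory of random matching gives sharp rates for the distance between a sample and its law, or between two independent samples \cite{AKT,BL}, and in many cases exact asymptotics \cite{DY,AST,GT,AGGT}. Subsamples of a fixed set are treated in \cite[Section 6]{BL}, with $W_1$ bounds in terms of the number of selected points. These results do not settle the question, because $\mu_N$ and $\mu_S$ may share almost all their atoms. For uniform points in dimension $d\geq3$ they give the upper bound $\frac mN m^{-2/d}$, whereas the elementary lower bound is $\frac mN N^{-2/d}$.

In this work we prove that the correct order is the geometric mean of these two bounds. The reason is that the mass of a discarded particle is not sent directly to its destinations. It is relayed through the other particles, since many short steps cost less than a long one. The optimal relays are the geodesics of the Euclidean first-passage percolation of Howard and Newman \cite{HN97,HN01}, whose metric is also called the Fermat distance \cite{HDH,GJS}. For uniform points, $d\ge3$ and $1\ll m\ll N$, our main result gives
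\[
\EE\,W_2^2(\mu_N,\mu_S)\sim\kappa_d\,\beta_d\,\frac mN\,(mN)^{-1/d},
\]
where $\kappa_d$ is the first-passage time constant and $\beta_d$ is the constant of random matching for the \emph{linear} cost. We also treat non-uniform densities and low dimensions, where a transition occurs at $m\asymp N/\log N$ for $d=2$, and we give a version of \eqref{eq:BGP} with Fermat distances that holds for every ensemble.

It is known that discrete transport costs respond linearly to small changes of the weights. The directional derivative on a fixed finite space was computed by Sommerfeld and Munk \cite{SM}, and Goldman and Trevisan \cite[Proposition 5.3]{GT} used short relays to estimate the cost between reweighted lattice measures. Minimum-cost flows on stationary random graphs are homogenized in \cite{GMP}. In our problem whole atoms are removed, their number grows, and each particle can relay only its own mass. The main task is therefore to control congestion, which we do in the dual problem by means of a Lipschitz truncation in the spirit of \cite{AF,Mu}. The bound for arbitrary ensembles uses Ball's Markov type inequality \cite{Ball} and the lifting of Markov chains from Wasserstein space due to Zolotov \cite{Zol}.

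Section \ref{sec:2} introduces the selection procedure and the Fermat distance. The results are stated in Section \ref{sec:3}, and Section \ref{sec:4} contains final comments. All proofs are collected in Appendix \ref{app}.

\section{Random selection and the Fermat distance}\label{sec:2}

\subsection{Selection procedure}

Let $\bz=(z_i)_{i\in I}$, $I=\{1,\dots,N\}$, be an ensemble in $\RR^d$, and let $\cZ$ be the set of its positions. Throughout the paper $1\le m\le N/2$ and $n=N-m$. The set $S\subset I$ of selected particles is uniformly distributed among the subsets of size $n$, independently of $\bz$. We write
\[
\mu_N=\frac1N\sum_{i\in I}\delta_{z_i},\qquad
\mu_S=\frac1n\sum_{i\in S}\delta_{z_i},\qquad
\nu=\frac1m\sum_{i\notin S}\delta_{z_i},
\]
and we call $\cE=W_2^2(\mu_N,\mu_S)$ the \emph{selection error}. Here $W_p^p(\mu,\mu')$ is the minimum of $\int|x-y|^p\,d\pi$ over all couplings $\pi$ of $\mu$ and $\mu'$.

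\subsection{Relaying mass through the ensemble}

A \emph{chain} is a finite sequence of points, and its \emph{cost} is the sum of the squared lengths of its links. The \emph{Fermat distance} $T(z,z')$ is the least cost of a chain in $\cZ$ from $z$ to $z'$. It is a metric on $\cZ$ with $T(z,z')\le|z-z'|^2$. We define the \emph{Fermat variance} by
\[
\var_T(\bz):=\frac1{2N^2}\sum_{i,j}T(z_i,z_j)\ \le\ \frac1{2N^2}\sum_{i,j}|z_i-z_j|^2=\var(\bz).
\]
Let $W_T$ be the $1$-Wasserstein distance for the metric $T$. By duality, a $1$-Wasserstein distance is a norm of the difference of the measures. Since $\mu_N-\mu_S=\frac mN(\nu-\mu_S)$, we have
\begin{equation}\label{eq:lowerT}
\cE\ge W_T(\mu_N,\mu_S)=\frac mN\,W_T(\nu,\mu_S).
\end{equation}

For a locally finite set $\Pi\subset\RR^d$, let $q(a)$ be the point of $\Pi$ nearest to $a$, with ties broken lexicographically. Let $T_\Pi(a,b)$ be the infimum of the costs of chains in $\Pi$ from $q(a)$ to $q(b)$. We use the following consequence of \cite[Theorem 2.2]{HN01}. If $d\ge2$ and $\Pi$ is a Poisson process of unit intensity, there are constants $\kappa=\kappa_d\in(0,\infty)$ and $C,c,c'>0$ such that
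\begin{equation}\label{eq:HN}
\PP\big(|T_\Pi(a,b)-\kappa t|\ge t^{3/4}\big)\le C\exp(-c\,t^{c'})\qquad\text{whenever } t=|a-b|\ge1 .
\end{equation}
The number $\kappa_d$ is called the time constant.

\subsection{Comparison with Monte Carlo and matching estimates}

For fixed vectors $\mathbf v=(v_i)_{i\in I}$, the classical formula for sampling without replacement reads
\begin{equation}\label{eq:MC}
\EE\Big|\frac1N\sum_{i\in I}v_i-\frac1n\sum_{i\in S}v_i\Big|^2=\frac{m}{n(N-1)}\var(\mathbf v)\le\frac{4m}{N^2}\var(\mathbf v).
\end{equation}
We refer to $m/N^2$ as the Monte Carlo order. The expected $W_1$ distance between $m$ uniform points and their law has instead the order
\[
w_m:=\begin{cases}m^{-1/2}&d=1,\\ \sqrt{\log(1+m)/m}&d=2,\\ m^{-1/d}&d\ge3.\end{cases}
\]
The upper bound $\frac mNm^{-2/d}$ mentioned in the introduction follows from the convexity inequality $\cE\le\frac mNW_2^2(\nu,\mu_S)$, which uses no relays. The lower bound $\frac mNN^{-2/d}$ counts only the first step taken by the discarded mass.

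\section{Theoretical analysis}\label{sec:3}

We first consider arbitrary ensembles, then independent particles, and finally the particle dynamics of \cite{BGP}.

\subsection{Arbitrary ensembles}

When a single particle is discarded there is no congestion, and \eqref{eq:lowerT} is an equality.

\begin{proposition}[One discarded particle]\label{p:one}
For every ensemble $\bz$, if $S=I\setminus\{i\}$ then
\[
\cE=\frac1{N(N-1)}\sum_{j\in I}T(z_i,z_j).
\]
In particular, $\EE\,\cE=2\var_T(\bz)/(N-1)$ for $m=1$.
\end{proposition}

Up to a universal factor, discarding $m$ particles costs at most $m$ times as much.

\begin{theorem}[Fermat variance bound]\label{t:var}
For every ensemble $\bz$, in any dimension, and every $m\le N/2$,
\[
\EE\,\cE\le 30\,\var_T(\bz)\,\frac m{N-1},
\]
where the expectation is over $S$.
\end{theorem}

The proofs are given in Appendix \ref{a:var}.

\begin{remark}
For $m=1$, equality holds in \eqref{eq:BGP} exactly when the squared distances satisfy the triangle inequality, that is, when no three particles form an angle larger than $\pi/2$. By the Danzer--Gr\"unbaum theorem \cite{DG}, this allows at most $2^d$ distinct positions. The gain can be large: for equally spaced points on a segment, $\var_T(\bz)$ is of order $\var(\bz)/N$.
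\end{remark}

\subsection{Independent particles}

\begin{assumption}\label{ass}
The particles $z_i$ are independent, and their common law has a continuous, strictly positive density $\rho$ on a compact box $\Omega\subset\RR^d$ and no mass outside it.
\end{assumption}

Expectations are now taken over both $\bz$ and $S$. The symbol $\asymp$ denotes two-sided bounds with constants depending only on $d$, $\Omega$ and $\rho$.

\begin{theorem}[Order of the selection error]\label{t:order}
Under Assumption \ref{ass}, for all $N\geq2$ and $1\le m\le N/2$,
\[
\EE\,\cE\asymp\frac mNw_m\Big(N^{-1/d}+\frac mNw_m\Big)\asymp
\begin{cases}
\dfrac m{N^2}&d=1,\\[8pt]
\dfrac{\sqrt{m\log(1+m)}}{N^{3/2}}+\dfrac{m\log(1+m)}{N^2}&d=2,\\[8pt]
\dfrac mN\,(mN)^{-1/d}&d\ge3 .
\end{cases}
\]
\end{theorem}

The ratio of $\EE\,\cE$ to $m/N^2$ is thus at least $c\log N$ for $d=2$ and at least $cN^{1-2/d}$ for $d\ge3$, uniformly in $m$. The Monte Carlo order holds if and only if $d=1$, which confirms the numerical observation of \cite{BGP}.

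To describe the leading term we use the continuum Fermat distance of \cite{HDH,GJS},
\[
T_\rho(x,y):=\inf_\Gamma\int_\Gamma\rho^{-1/d}\,ds,
\]
where $\Gamma$ ranges over polygonal paths in $\Omega$ from $x$ to $y$. It satisfies $T_\rho(x,y)\asymp|x-y|$. Let $W_\rho$ be the $1$-Wasserstein distance for the metric $T_\rho$.

\begin{theorem}[Exact asymptotics]\label{t:sharp}
Let Assumption \ref{ass} hold with $d\ge2$. Let $N\to\infty$ and let $m=m(N)$ satisfy
\begin{equation}\label{eq:sparse}
m=o(N/\log N)\quad\text{if } d=2,\qquad m=o(N)\quad\text{if } d\ge3.
\end{equation}
Then
\[
\EE\,\Big|\,\cE-\kappa_d\,\frac{m}{N^{1+1/d}}\,W_\rho(\nu,\rho)\Big|=o(\EE\,\cE).
\]
\end{theorem}

To leading order, the error depends only on the positions of the discarded particles. The selected ones enter through $\rho$ and the time constant.

\begin{corollary}\label{c:const}
Let Assumption \ref{ass} hold.
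\begin{itemize}
\item[(i)] If $d\ge2$ and $m$ is fixed, then $N^{1+1/d}\cE$ converges in distribution to $\kappa_d\,m\,W_\rho(\nu,\rho)$, and the means converge. For $m=1$ the limit is $\kappa_d\int T_\rho(z_1,y)\rho(y)\,dy$.
\item[(ii)] If $d\ge3$, $\rho$ is uniform on $[0,1]^d$, $m\to\infty$ and $m/N\to0$, then
\[
\EE\,\cE\sim\kappa_d\,\beta_d\,\frac mN(mN)^{-1/d},\qquad \beta_d:=\lim_{m\to\infty}m^{1/d}\,\EE\, W_1(\nu,\rho).
\]
\end{itemize}
\end{corollary}

The corollary follows at once from Theorems \ref{t:order} and \ref{t:sharp}, because the law of $\nu$ does not depend on $N$ and the limit $\beta_d$ exists in $(0,\infty)$ \cite{DY,GT}. The two theorems are proved in Appendix \ref{a:iid}.

\begin{remark}
The scale $N/\log N$ in \eqref{eq:sparse} is the right one. If $d=2$ and $m\log N/N\to\infty$, the second term in Theorem \ref{t:order} dominates the first, and the conclusion of Theorem \ref{t:sharp} fails.
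\end{remark}

\subsection{Application to the dynamics with memory}

The selection analysis of \cite[Section 4.3]{BGP} concerns the iteration
\begin{equation}\label{eq:cbo}
\begin{aligned}
x_i^{h+1}&=x_i^h+\lambda(\bar y^h-x_i^h)+\sigma(\bar y^h-x_i^h)\otimes\theta^h,\\
y_i^{h+1}&=y_i^h+(x_i^{h+1}-y_i^h)\,\Psi(x_i^{h+1},y_i^h),\qquad y_i^0=x_i^0 .
\end{aligned}
\end{equation}
Here $\bar y^h$ is the mean of the active $y_i^h$ with weights proportional to $e^{-\alpha\mathcal F(y_i^h)}$, and $\otimes$ is the componentwise product. The Gaussian vector $\theta^h$ is common to all particles. The objective $\mathcal F$ and the smoothed acceptance rule $\Psi$ are locally Lipschitz.

Fix $k$ and deterministic sizes $N=N_0\ge\dots\ge N_k=N-m$. The reduced system $(\hat x_i^h,\hat y_i^h)_{i\in I_h}$, $I_0=I$, has the same initial data and noise as the full one. After each update it keeps a uniformly random subset $I_{h+1}\subset I_h$ of size $N_{h+1}$. Let $\cE_k$ be the squared $W_2$ distance between the empirical measures of $(x_i^k)_{i\in I}$ and $(\hat x_i^k)_{i\in I_k}$. This is the quantity bounded at order $m/N$ in \cite[Theorem 4.2]{BGP}. Set
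\[
G_k=\prod_{h<k}\big((1-\lambda)\mathrm{Id}-\sigma\operatorname{diag}(\theta^h)\big),
\]
which is almost surely invertible for $\sigma>0$.

\begin{theorem}[Selection error along the dynamics]\label{t:cbo}
Let the initial positions satisfy Assumption \ref{ass} with $d\ge2$. Fix $\theta^0,\dots,\theta^{k-1}$ such that $G_k$ is invertible. Let $\cE$ be the selection error of the ensemble $z_i=G_kx_i^0$ with $S=I_k$. Then, as $N\to\infty$,
\[
\EE|\cE_k-\cE|=o(\EE\,\cE),
\]
uniformly over all schedules with $1\le m\le N/2$. Hence Theorem \ref{t:order}, for large $N$, and Theorem \ref{t:sharp} hold for $\cE_k$, with $\rho$ the density of $G_kx_1^0$.
\end{theorem}

The proof is in Appendix \ref{a:cbo}.

\begin{remark}
Theorem \ref{t:cbo} is conditional on the noise, and it requires a fixed horizon and a prescribed schedule. Theorem \ref{t:var} has no such restrictions for a single selection step. It applies conditionally on the current state, also when the noises are independent and $m\leq N/2$ is chosen from the observed variance.
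\end{remark}

\section{Conclusions}\label{sec:4}

We studied the Wasserstein error caused by discarding particles at random and related it to shortest paths through the ensemble. This gave an exact formula for one particle and a dimension-free bound for arbitrary ensembles. For independent particles it gave the order of the error for all $m\le N/2$, and its leading term under \eqref{eq:sparse}. We have not identified the leading constant outside that range, where we expect congestion to contribute. Densities with unbounded support are not covered either.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and auxiliary lemmas}

Assumption \ref{ass} is in force here and in Appendix \ref{a:iid}. Constants $c,C>0$ depend on $d,\Omega,\rho$ and on the parameters shown as subscripts. Balls $B_r(x)$ are closed. For a random field $Y$ on $\Omega$ we set $\|Y\|_p=(\EE\int_\Omega|Y|^p)^{1/p}$. The Hardy--Littlewood maximal operator $M$ acts on functions extended by zero outside $\Omega$, and it is bounded on $L^p$ for $p>1$.

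Put $\ell=N^{-1/d}$, $\ve=m/N$ and $\xi_i=1/N-\mathbf 1_{i\in S}/n$. Then
\begin{equation}\label{eq:xi}
\mu_N-\mu_S=\sum_i\xi_i\delta_{z_i},\qquad\sum_i|\xi_i|=2\ve,\qquad\EE\,\xi_i^2\le2\ve/N^2 .
\end{equation}
Let $b_N$ be $1$, $\log N$ or $\ell^{2-d}$ for $d=1$, $d=2$ or $d\ge3$ respectively, and define
\[
\cL=\ell\,\ve\,w_m,\qquad\cQ=b_N\,m/N^2 .
\]
These scales satisfy
\begin{equation}\label{eq:scales}
\ve\ell^2\le C\cQ,\qquad\cQ\le C(\cL+\ve^2w_m^2),\qquad\cQ=o(\cL)\ \text{ under \eqref{eq:sparse}}.
\end{equation}
The first bound says that $\ell^{2-d}\le Cb_N$. For $d=1$ we have $\cQ=\ve^2w_m^2$, and for $d\ge3$ we have $\cQ/\cL=\ve^{1/d}$. For $d=2$ and $m\le\sqrt N$, we have $\cQ/\cL\le CN^{-1/4}\log N$. For $d=2$ and $m\ge\sqrt N$, we have $\cQ\le2\ve^2w_m^2$ and $\cQ/\cL\le\sqrt{2\ve\log N}$.

\begin{lemma}\label{l:match}
We have $\EE\, W_1(\nu,\rho)\asymp w_m$ and $\EE\, W_1(\mu_N,\mu_S)\asymp\ve w_m$. The same holds for $W_\rho$.
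\end{lemma}

\begin{proof}
The bound $\EE W_1(\nu,\rho)\le Cw_m$ holds for every law on a box \cite{BL}. For the uniform law $U$, the reverse bound is the theorem of \cite{AKT} when $d=2$. It follows from the test function $x$ when $d=1$, and from $\dist(x,\operatorname{supp}\nu)$ when $d\ge3$.

In general, write $\rho=p_0U+(1-p_0)\rho'$ with $p_0\in(0,1)$. Condition on which of the $m$ points are drawn from $U$, and let $j$ be their number. Then $m(\nu-\rho)=Y+Y'$, where $Y$ is the sum of $\delta_{z_i}-U$ over these points and $Y'$ is independent of $Y$. If $\tilde Y$ is an independent copy of $Y$, then in the norm defining $W_1$,
\[
c\,jw_j\le\EE\|Y\|\le\EE\|Y-\tilde Y\|\le2\,\EE\|Y+Y'\| .
\]
Since $w_j\ge w_m$ and $\PP(j\ge p_0m/2)\ge c$, the first claim follows. Jensen's inequality and the triangle inequality give
\[
\EE W_1(\nu,\rho)\le\EE W_1(\nu,\mu_S)\le C(w_m+w_n)\le Cw_m,
\]
which proves the second.
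\end{proof}

\begin{lemma}\label{l:fpp}
Let $d\ge2$ and let $\Pi$ be a Poisson process of constant intensity $\gamma\in[\min\rho,4\max\rho]$. There is $C_0$ such that, for all $L,p\ge1$,
\[
\PP\Big(\sup_{a,b\in B_L(0)}\big|T_\Pi(a,b)-\kappa\gamma^{-1/d}|a-b|\big|>C_0L^{3/4}\Big)\le C_pL^{-p}.
\]
\end{lemma}

\begin{proof}
By scaling we may take $\gamma=1$, and we may assume that $L$ is large. Outside an event of probability $C_pL^{-p}$, every point of $B_{2L}(0)$ is within $L^{1/4}$ of $\Pi$. Then $T_\Pi(a,b)\le9L^{1/2}$ for all $a,b\in B_{2L}(0)$ with $|a-b|\le L^{1/4}$. For pairs in $\mathbb Z^d\cap B_{2L}(0)$ at larger distance, apply \eqref{eq:HN} and a union bound. The triangle inequality extends the estimate from lattice points to $B_L(0)$.
\end{proof}

For a Lipschitz function $g$, integration along segments gives the standard representation
\begin{equation}\label{eq:kernel}
g(z)-\frac1{|\Omega|}\int_\Omega g=\int_\Omega\nabla g(x)\cdot K(z,x)\,dx,\qquad|K(z,x)|\le C|z-x|^{1-d},
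\end{equation}
where $K(z,x)=\frac{z-x}{|\Omega|}\int_0^1t^{-d-1}\mathbf 1_\Omega\big(z+\frac{x-z}t\big)\,dt$. The constant is unchanged if $\Omega$ is dilated. Divide each side of $\Omega$ into $\lceil N^{1/d}\rceil$ equal parts, and let $Pg(z)$ be the average of $g$ over the cell containing $z$.

\begin{lemma}\label{l:flux}
There is a vector field $J$ on $\Omega$, depending on $(\bz,S)$, such that
\[
\int Pg\,d(\mu_N-\mu_S)=\int_\Omega\nabla g\cdot J
\]
for all Lipschitz $g$. It satisfies $\|J\|_{1+1/d}\le C\ve w_m$. Moreover, $\|\Lambda J\|_2^2\le C\|\Lambda\|_4^2\,\cQ$ for every scalar field $\Lambda$ that depends only on $\bz$.
\end{lemma}

\begin{proof}
Let $K_\ell(z,x)$ be the average of $K(\cdot,x)$ over the cell of $z$, so that $|K_\ell(z,x)|\le C(\ell+|z-x|)^{1-d}$. The identity holds with $J=\sum_i\xi_iK_\ell(z_i,\cdot)$. Fix $x$ and write $v_i=K_\ell(z_i,x)$.

Given $S$, the vector $J(x)/\ve$ is the difference of two centered averages, of $m$ and of $n\ge m$ independent copies of $v_1$. Split $v_i$ according to whether $|z_i-x|$ exceeds $h=m^{-1/d}$. The far part of either average has variance at most
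\[
\frac Cm\int_{\Omega\setminus B_h(x)}|z-x|^{2-2d}\,dz\le Cw_m^2 .
\]
For the near part, let $s=1+1/d$. The von Bahr--Esseen inequality \cite{vBE} states that $\EE|\sum Y_i|^s\le2\sum\EE|Y_i|^s$ for independent centered real variables and $1\le s\le2$. Applied to each coordinate, it bounds the $s$-th moment of the near part by
\[
Cm^{1-s}\int_{B_h(x)}|z-x|^{s(1-d)}\,dz\le Ch^s\le Cw_m^s .
\]
This proves the first estimate.

By \eqref{eq:MC}, $\EE[|J(x)|^2\mid\bz]\le4mN^{-2}Y(x)$ with $Y(x)=\frac1N\sum_i|v_i|^2$. We have $\EE|v_1|^2\le Cb_N$ and $|v_1|^2\le C\ell^{2-2d}$. Hence
\[
\EE\, Y(x)^2\le Cb_N^2+CN^{-1}\ell^{2-2d}b_N\le Cb_N^2,
\]
and the second estimate follows from the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is a weighted scalar version of the truncation results of \cite{AF,Mu}.

\begin{lemma}\label{l:trunc}
Let $\delta\in(0,1)$ and $a>0$. Let $u$ be Lipschitz on $\Omega$, with $|\nabla u|\le a\rho^{-1/d}+H$ almost everywhere for some integrable $H\ge0$. Then there is a function $g$, which is $(1+\delta)a$-Lipschitz for $T_\rho$, such that $|\nabla(u-g)|\le C_\delta MH$ almost everywhere.
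\end{lemma}

\begin{proof}
For $h\in(0,1)$ let $u_h(x)$ be the average of $u$ over $\Omega_h(x)=(1-h)x+h\Omega$. This set contains $x$ and lies in $\Omega$. If $\omega$ is the modulus of continuity of $\rho^{-1/d}$, then $u_h$ is $C^1$ and
\[
|\nabla u_h(x')|\le a\rho(x')^{-1/d}+a\,\omega(Ch)+Ch^{-d}\int_{\Omega_h(x')}H .
\]
Given $x\ne y$, put $t=|x-y|$ and $h=\eta t$, with $\eta$ small. Nearly optimal paths for $T_\rho(x,y)$ have length at most $Ct$, so along them $\Omega_h(x')\subset B_{Ct}(x)$. Therefore
\[
|u_h(x)-u_h(y)|\le aT_\rho(x,y)+Ct\big(a\,\omega(C\eta)+\eta^{-d}MH(x)\big).
\]
Applying \eqref{eq:kernel} on $\Omega_h(x)$ and summing over dyadic annuli gives $|u(x)-u_h(x)|\le Ch(a+MH(x))$, and likewise at $y$. For $\eta$ small in terms of $\delta$, we obtain
\[
|u(x)-u(y)|\le T_\rho(x,y)\big[(1+\delta/2)a+C_\delta(MH(x)+MH(y))\big].
\]
Thus $u$ is $(1+\delta)a$-Lipschitz for $T_\rho$ on the set $\{MH\le c_\delta a\}$. Let $g$ be a McShane extension from this set, or $g=0$ if the set is empty. Almost everywhere on the set, $\nabla(u-g)=0$. On its complement, $|\nabla(u-g)|\le Ca+H\le C_\delta MH$.
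\end{proof}

\subsection{Proof of Proposition \ref{p:one} and Theorem \ref{t:var}}\label{a:var}

Here $\bz$ is deterministic. For each unordered pair $\{i,j\}$, fix an optimal chain between $z_i$ and $z_j$, written as a sequence of distinct indices with endpoints $i$ and $j$.

\begin{proof}[Proof of Proposition \ref{p:one}]
The lower bound is \eqref{eq:lowerT}. For the upper bound, send mass $1/(N(N-1))$ along the chain from $i$ to each $j\ne i$. For $a\neq b$, let $\pi_{ab}$ be the total mass on the directed link from $a$ to $b$. Each of the $N-1$ chains leaves $a$ at most once, so
\[
\pi_{aa}:=\frac1N-\sum_{b\ne a}\pi_{ab}\ge0 .
\]
The row sums of $\pi$ are $1/N$. The sum of column $b$ is $1/N$ plus the inflow minus the outflow at $b$. This is $0$ for $b=i$ and $1/(N-1)$ otherwise. Hence $\pi$ couples $\mu_N$ and $\mu_S$, and it has the stated cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:var}]
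\textbf{Step 1.} We lift the exchange of a selected and a discarded particle to ordered configurations, as in \cite{Zol}. Let $\Sigma$ be the set of injections $\varphi:\{1,\dots,n\}\to I$, and put $X(\varphi)=(z_{\varphi(1)},\dots,z_{\varphi(n)})\in\RR^{dn}$.

Define $\tau_{ij}:\Sigma\to\Sigma$ as follows. If the image $S$ of $\varphi$ contains both or neither of $i,j$, then $\tau_{ij}\varphi=\varphi$. Otherwise, say $i\in S$ and $j\notin S$. Delete from the chosen chain its interior indices that are not in $S$, obtaining $i=i_0,i_1,\dots,i_p=j$, and replace each value $i_a$ of $\varphi$ by $i_{a+1}$. Then $\tau_{ij}$ is an involution, and it acts on images as the transposition of $i$ and $j$.

Let $\varphi_t$ be the Markov chain that applies each $\tau_{ij}$ at rate $1/N$, started from the uniform law. Let $S_t$ be its image and $X_t=X(\varphi_t)$. The generator $\mathcal A$ is symmetric and nonpositive. The spectral theorem gives the Markov type inequality
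\begin{equation}\label{eq:markov}
\EE|X_t-X_0|^2=2\langle X,(1-e^{t\mathcal A})X\rangle\le2t\langle X,-\mathcal AX\rangle=\frac tN\sum_{\{i,j\}}\EE|X(\tau_{ij}\varphi_0)-X(\varphi_0)|^2 .
\end{equation}

\textbf{Step 2.} Exactly one of $i,j$ lies in $S_0$ with probability $2nm/(N(N-1))$. Conditionally on this event, any $p$ given other indices are all outside $S_0$ with probability at most $2^{-p}$, because $2(m-1)\le N-2$.

Let $e_1,e_2,\dots$ be the link lengths of the chosen chain. Its links $a$ and $b$ merge into the same link of the shortened chain exactly when the $|a-b|$ indices between them are outside $S_0$. The conditional expectation of $|X(\tau_{ij}\varphi_0)-X(\varphi_0)|^2$ is therefore at most
\[
\sum_{a,b}2^{-|a-b|}e_ae_b\le3\sum_ae_a^2=3T(z_i,z_j).
\]
Since $\sum_{\{i,j\}}T(z_i,z_j)=N^2\var_T(\bz)$, inequality \eqref{eq:markov} yields
\[
\EE\, W_2^2(\mu_{S_0},\mu_{S_t})\le\frac1n\EE|X_t-X_0|^2\le6t\,\var_T(\bz)\frac m{N-1}.
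\]

\textbf{Step 3.} The probabilities $p_i(t)=\PP(i\in S_t\mid\varphi_0)$ solve $p_i'=n/N-p_i$. Hence
\[
\mu^t:=\EE[\mu_{S_t}\mid\varphi_0]=e^{-t}\mu_{S_0}+(1-e^{-t})\mu_N .
\]
Convexity of $W_2^2$ gives both $\EE W_2^2(\mu_{S_0},\mu^t)\le\EE W_2^2(\mu_{S_0},\mu_{S_t})$ and $W_2(\mu^t,\mu_N)\le e^{-t/2}W_2(\mu_{S_0},\mu_N)$. By the triangle inequality, as in the proof of \cite[Lemma 3.4]{GT},
\[
(1-e^{-t/2})\,W_2(\mu_{S_0},\mu_N)\le W_2(\mu_{S_0},\mu^t).
\]
The theorem follows with the constant $6t(1-e^{-t/2})^{-2}$, which is less than $30$ at $t=\log16$.
\end{proof}

\subsection{Proof of Theorems \ref{t:order} and \ref{t:sharp}}\label{a:iid}

For the lower bounds we compare $T$ with $T_\rho$ at all distances. An averaged statement is needed, because the relevant distances may exceed $\ell$ by an arbitrarily slowly growing factor.

\begin{proposition}\label{p:lower}
Let $d\ge2$ and $\delta\in(0,1)$. Then
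\[
\EE\big((1-\delta)^3\kappa\ell\,W_\rho(\mu_N,\mu_S)-\cE\big)_+\le C_\delta\,\ve\ell^2 .
\]
\end{proposition}

\begin{proof}
For $z\in\cZ$ set
\[
\Delta(z)=\max_{z'\in\cZ}\big\{(1-\delta)^3\kappa\ell\,T_\rho(z,z')-T(z,z')\big\}\ge0 .
\]
By \eqref{eq:lowerT}, the positive part in the statement is at most $\ve\int\Delta\,d\nu$. Since $\EE[\nu\mid\bz]=\mu_N$, it suffices to prove that $\EE\int\Delta\,d\mu_N\le C_\delta\ell^2$.

\textbf{Step 1.} Let $1\le L\le\ell^{-2/3}$. A \emph{crossing} is a chain in $\cZ$ whose last point, and no earlier one, is farther than $L\ell$ from its first point. Call $x\in\Omega$ \emph{$L$-regular} if every crossing from a point $z\in B_\ell(x)$ to a point $z'$ costs at least $(1-\delta)^2\kappa\ell\,T_\rho(z,z')$. We claim that, for all $p\geq1$,
\begin{equation}\label{eq:regular}
\PP(x\text{ is not $L$-regular})\le C_{\delta,p}L^{-p}.
\end{equation}
We may assume that $L$ is large, so that $N$ is large and $L\ell\le\ell^{1/3}$ is small.

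If the last link of a crossing is longer than $L\ell$, then it is also longer than $|z-z'|/2$. Its cost exceeds $L\ell|z-z'|/2$, which is enough. Every other crossing from $B_\ell(x)$ lies in $B=B_{3L\ell}(x)$.

Fix $\eta\in(0,1)$ small in terms of $\delta$. By uniform continuity, $\rho$ is within a factor $1+\eta$ of $\rho(x)$ on $B\cap\Omega$. Extend the sample to an infinite independent sequence, and keep an independent Poisson number of its initial points, with mean $(1+\eta)N$. This is a Poisson process that contains $\cZ$ except with probability $e^{-c_\eta N}\le C_{\delta,p}L^{-p}$. By adding independent points, we embed its restriction to $B$ in a homogeneous process of intensity $(1+\eta)^2N\rho(x)$. Rescale and apply Lemma \ref{l:fpp}. Outside an event of probability $C_{\delta,p}L^{-p}$, every chain in $\cZ\cap B$ from $z$ to $z'$ costs at least
\[
\kappa\ell(1+\eta)^{-2/d}\rho(x)^{-1/d}|z-z'|-CL^{3/4}\ell^2 .
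\]
For a crossing in $B$ we have $|z-z'|>L\ell$ and $T_\rho(z,z')\le(1+\eta)^{1/d}\rho(x)^{-1/d}|z-z'|$. This proves \eqref{eq:regular}.

\textbf{Step 2.} Let $\mathcal G\subset\Omega$ be a deterministic $\ell$-net with at most $CN$ points. Suppose that $z,z'\in\cZ$ satisfy $t\ell\le T_\rho(z,z')<2t\ell$, where $t$ is a power of $2$ larger than a sufficiently large $t_\delta$. Since $t\le C/\ell$, the value $L=\sqrt t$ is admissible in Step 1. Suppose that all points of $\mathcal G\cap B_{Ct\ell}(z)$ are $L$-regular.

Take any chain from $z$ to $z'$ and stop it at its first point $z''$ with $T_\rho(z,z'')\ge T_\rho(z,z')$. Cut the stopped chain into consecutive crossings and a final piece whose endpoints are at most $L\ell$ apart. Each crossing starts within $\ell$ of an $L$-regular point. By the triangle inequality, the cost is at least
\[
(1-\delta)^2\kappa\ell\big(T_\rho(z,z'')-C\sqrt t\,\ell\big)\ge(1-\delta)^3\kappa\ell\,T_\rho(z,z').
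\]
Such a pair does not contribute to $\Delta(z)$. Summing over the dyadic values $t\in(t_\delta,C/\ell]$, we get
\[
\int\Delta\,d\mu_N\le C_\delta\ell^2+C\sum_t t\ell^2\sum_{x\in\mathcal G}\mathbf 1_{\{x\text{ is not }\sqrt t\text{-regular}\}}\ \mu_N(B_{Ct\ell}(x)).
\]
The second moment of $\mu_N(B_{Ct\ell}(x))$ is at most $Ct^{2d}/N^2$. By \eqref{eq:regular} and the Cauchy--Schwarz inequality, the double sum has expectation at most $C_{\delta,p}\ell^2\sum_tt^{1+d-p/4}$. Taking $p=4(d+2)$ concludes the proof.
\end{proof}

For the upper bounds we use the dual problem. The next lemma gives a potential that is nearly Lipschitz for $T$, up to a defect $D$ that is penalized quadratically.

\begin{lemma}\label{l:dual}
For every $\delta\in(0,1)$ there are functions $f:\cZ\to\RR$ and $D:\cZ\to[0,\infty)$ such that
\begin{gather}
\cE\le\int f\,d(\mu_N-\mu_S)-\delta\int D^2\,d\mu_N,\label{eq:dual1}\\
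f(z')-f(z)\le(1+\delta)\big(|z-z'|^2+2|z-z'|D(z)\big)\qquad\text{for all }z,z'\in\cZ.\label{eq:dual2}
\end{gather}
\end{lemma}

\begin{proof}
By linear programming duality, $\cE=\int\psi\,d\mu_N-\int\phi\,d\mu_S$ for functions on $\cZ$ with $\psi(z)-\phi(y)\le|z-y|^2$. Set
\[
f(z)=\min_{y\in\cZ}\big\{\phi(y)+(1+\delta)|z-y|^2\big\}.
\]
Let $y(z)$ be a minimizer and $D(z)=|z-y(z)|$. Then $f\le\phi$ and $\psi(z)\le\phi(y(z))+D(z)^2=f(z)-\delta D(z)^2$, which gives \eqref{eq:dual1}. Using $y(z)$ as a competitor for $f(z')$ gives \eqref{eq:dual2}.
\end{proof}

\begin{proposition}\label{p:upper}
(i) In every dimension, $\EE\,\cE\le C(\cL+\cQ)$.

(ii) Let $d\ge2$, $\delta\in(0,1)$ and $L\ge1$. If $N$ is large enough in terms of $L$, then
\[
\EE\big(\cE-(1+\delta)^2\kappa\ell\,W_\rho(\mu_N,\mu_S)\big)_+\le C_\delta L^{-1/4}\cL+C_{\delta,L}\cQ .
\]
\end{proposition}

\begin{proof}
Take $f$ and $D$ from Lemma \ref{l:dual}. Both will be eliminated from the pathwise inequalities before expectations are taken. Put $r=L\ell$. Let $q(a)$ be the point of $\cZ$ nearest to $a\in\RR^d$, let $F=f\circ q$, and let $u(x)$ be the average of $F$ over $B_r(x)$. The function $u$ is Lipschitz.

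\textbf{Step 1: replacing $f$ by $Pu$.} The value $Pu(z_i)$ is an average of values $f(z_j)$ with $|z_i-z_j|\le Cr$. Write $i\sim j$ for this last relation, which includes $i=j$. By \eqref{eq:dual2},
\[
|f(z_i)-Pu(z_i)|\le C_L\Big(\ell^2+\ell\sum_{j\sim i}D(z_j)\Big).
\]
Multiply by $|\xi_i|$, sum over $i$ and use Young's inequality. With \eqref{eq:xi} and \eqref{eq:dual1}, this gives
\begin{equation}\label{eq:reduced}
\cE\le\int Pu\,d(\mu_N-\mu_S)-\frac\delta2\int D^2\,d\mu_N+V,
\end{equation}
where
\[
V=C_L\ve\ell^2+C_{\delta,L}N\ell^2\sum_j\Big(\sum_{i\sim j}|\xi_i|\Big)^2 .
\]
The number of indices $i\sim j$ has second moment at most $C_L$, and the $\xi_i$ are independent of $\bz$. Hence $\EE V\le C_{\delta,L}\ve\ell^2\le C_{\delta,L}\cQ$.

\textbf{Step 2: a general gradient bound.} For almost every $x$ and every unit vector $e$,
\[
e\cdot\nabla u(x)=\frac1{|B_r|}\int_{e^\perp\cap B_r(0)}\big[F(x+v+h_ve)-F(x+v-h_ve)\big]\,dv,\qquad h_v=\sqrt{r^2-|v|^2}.
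\]
Since $\int2h_v\,dv=|B_r|$, we have the implication
\begin{equation}\label{eq:chord}
F(a)-F(b)\le\Theta_1|a-b|+\Theta_0\ \text{ on }B_r(x)\quad\Longrightarrow\quad|\nabla u(x)|\le\Theta_1+C\Theta_0/r .
\end{equation}
Fix $A\ge3L$. For $x\in\Omega$ define
\[
R(x)=r+\dist(x,\cZ),\qquad\bar D(x)=\max\{D(z):z\in\cZ,\ |z-x|\le AR(x)\},
\]
and put $\tilde D=(\ell/R)^{(d+1)/2}\bar D$ and $\Lambda=(R/\ell)^{(d+3)/2}$. The field $\Lambda$ depends only on $\bz$. From $\PP(\dist(x,\cZ)>t\ell)\le e^{-ct^d}$ we get $\|R\|_p\le C_pr$ and $\|\Lambda\|_4\le C_L$. Moreover,
\begin{equation}\label{eq:Dtilde}
\int_\Omega\tilde D^2\le\sum_{z\in\cZ}D(z)^2\int_{\RR^d}\min\Big\{1,\Big(\frac{A\ell}{|z-x|}\Big)^{d+1}\Big\}dx\le C_A\int D^2\,d\mu_N .
\end{equation}
For $a\in B_r(x)$ we have $|q(a)-x|\le2R(x)$. Thus \eqref{eq:dual2} and \eqref{eq:chord} imply
\begin{equation}\label{eq:crude}
|\nabla u|\le C(R^2+R\bar D)/r\le CR^2/r+C\Lambda\tilde D,
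\end{equation}
with $C$ independent of $\delta$, $L$ and $A$.

\textbf{Step 3: proof of (i).} Take $\delta=1/2$, $L=1$ and $A=3$. By Lemma \ref{l:flux}, \eqref{eq:crude}, \eqref{eq:Dtilde} and Young's inequality,
\[
\int Pu\,d(\mu_N-\mu_S)\le C\int_\Omega\frac{R^2}{\ell}|J|+C\int_\Omega\Lambda^2|J|^2+\frac14\int D^2\,d\mu_N .
\]
Insert this in \eqref{eq:reduced}. By H\"older's inequality and Lemma \ref{l:flux},
\[
\EE\,\cE\le C\|R^2/\ell\|_{d+1}\|J\|_{1+1/d}+C\cQ\le C(\cL+\cQ).
\]

\textbf{Step 4: the sharp gradient bound.} Let now $d\ge2$. Call a locally finite set $\Pi$ \emph{$(\gamma,A)$-good} if it meets $B_L(0)$ and has the following property. For all $a,b\in B_L(0)$, their nearest points in $\Pi$ are joined by a chain in $\Pi\cap B_A(0)$, with at most $A$ links, of cost at most $\kappa\gamma^{-1/d}|a-b|+2C_0L^{3/4}$.

This event depends only on $\Pi\cap B_A(0)$, since $A\ge3L$, and it increases with $A$. Only finitely many pairs of nearest points occur. By Lemma \ref{l:fpp}, the probability that a Poisson process of intensity $\gamma=\rho(x)$ is not $(\gamma,A)$-good therefore decreases, as $A\to\infty$, to a limit at most $CL^{-4(d+1)}$. By dominated convergence, we can fix $A=A(L)$ so that the integral of this probability over $x\in\Omega$ is at most $CL^{-4(d+1)}$.

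Let $\mathcal B$ be the set of $x\in\Omega$ such that $(\cZ-x)/\ell$ is not $(\rho(x),A)$-good. For each interior point $x$, the restriction of $(\cZ-x)/\ell$ to $B_A(0)$ converges in total variation to a Poisson process of intensity $\rho(x)$. By dominated convergence again,
\begin{equation}\label{eq:bad}
\|\mathbf 1_{\mathcal B}\|_{2d+2}\le CL^{-2}\qquad\text{for $N$ large in terms of $L$.}
\end{equation}

If $x\notin\mathcal B$ and $a,b\in B_r(x)$, summing \eqref{eq:dual2} along the corresponding chain gives
\[
F(a)-F(b)\le(1+\delta)\big(\kappa\ell\rho(x)^{-1/d}|a-b|+2C_0L^{3/4}\ell^2+4A^2\ell\bar D(x)\big).
\]
Use \eqref{eq:chord} outside $\mathcal B$ and \eqref{eq:crude} on $\mathcal B$. Almost everywhere in $\Omega$ we obtain
\[
|\nabla u|\le(1+\delta)\kappa\ell\rho^{-1/d}+H_1+H_2,
\]
where $H_1=CL^{-1/4}\ell+C\mathbf 1_{\mathcal B}R^2/r$ and $H_2=C_L\Lambda\tilde D$. By \eqref{eq:bad} and H\"older's inequality, $\|H_1\|_{d+1}\le CL^{-1/4}\ell$.

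\textbf{Step 5: proof of (ii).} Apply Lemma \ref{l:trunc} with $a=(1+\delta)\kappa\ell$ and $H=H_1+H_2$. The resulting function $g$ satisfies $|g-Pg|\le C\ell^2$. We use $1$-Wasserstein duality for $g$ and Lemma \ref{l:flux} for $u-g$ to get
\begin{equation}\label{eq:split}
\int Pu\,d(\mu_N-\mu_S)\le(1+\delta)^2\kappa\ell\,W_\rho(\mu_N,\mu_S)+C\ve\ell^2+C_\delta\int_\Omega(MH_1+MH_2)|J| .
\end{equation}
For the term with $H_1$,
\[
\EE\int_\Omega MH_1\,|J|\le C\|H_1\|_{d+1}\|J\|_{1+1/d}\le CL^{-1/4}\cL .
\]
For the term with $H_2$, H\"older's inequality gives $MH_2\le C_L\Lambda^*D^*$, where $\Lambda^*=(M(\Lambda^3))^{1/3}$ and $D^*=(M(\tilde D^{3/2}))^{2/3}$. Boundedness of $M$ on $L^{4/3}$ and \eqref{eq:Dtilde} show that $\|\Lambda^*\|_4\le C_L$ and $\int_\Omega(D^*)^2\le C_L\int D^2d\mu_N$. Therefore
\[
C_\delta\int_\Omega MH_2\,|J|\le\frac\delta2\int D^2\,d\mu_N+C_{\delta,L}\int_\Omega(\Lambda^*)^2|J|^2 .
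\]
The field $\Lambda^*$ depends only on $\bz$, so by Lemma \ref{l:flux} the last term has expectation at most $C_{\delta,L}\cQ$. When \eqref{eq:split} is inserted in \eqref{eq:reduced}, the terms containing $D$ cancel, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:order}]
We must show that $\EE\,\cE\asymp\cL+\ve^2w_m^2$. The upper bound follows from Proposition \ref{p:upper}(i) and \eqref{eq:scales}. By Lemma \ref{l:match},
\[
\EE\,\cE\ge\big(\EE\, W_1(\mu_N,\mu_S)\big)^2\ge c\,\ve^2w_m^2 .
\]
For $d=1$ this suffices, because $\cL\le\ve^2w_m^2$.

Let $d\ge2$. With probability at least $1/2$, a given particle has no other particle within distance $c\ell$. The whole mass of a discarded particle must move to other particles, so $\EE\,\cE\ge c\,\ve\ell^2$. Lemma \ref{l:match} and Proposition \ref{p:lower} with $\delta=1/2$ now give $c\,\cL\le\EE\,\cE+C\ve\ell^2\le C\,\EE\,\cE$.
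\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
By Propositions \ref{p:lower} and \ref{p:upper}(ii), Lemma \ref{l:match} and \eqref{eq:scales},
\[
\limsup_{N\to\infty}\ \cL^{-1}\,\EE\big|\cE-\kappa\ell\,W_\rho(\mu_N,\mu_S)\big|\le C\delta+C_\delta L^{-1/4}.
\]
Letting $L\to\infty$ and then $\delta\to0$ shows that the left-hand side is zero. Next, $W_\rho(\mu_N,\mu_S)=\ve W_\rho(\nu,\mu_S)$ and
\[
\EE\big|W_\rho(\nu,\mu_S)-W_\rho(\nu,\rho)\big|\le\EE\, W_\rho(\mu_S,\rho)\le Cw_n=o(w_m),
\]
because $m/n\to0$. Finally, $\cL\le C\,\EE\,\cE$ by Theorem \ref{t:order}.
\end{proof}

\subsection{Proof of Theorem \ref{t:cbo}}\label{a:cbo}

\begin{proof}
Constants may now depend on $k$, on the fixed noise and on the coefficients of \eqref{eq:cbo}, but not on $N$ or on the schedule. The consensus points are convex combinations. By induction, both systems therefore remain in a deterministic ball up to step $k$. On this ball $\mathcal F$ and $\Psi$ are Lipschitz, and $e^{-\alpha\mathcal F}$ is bounded above and away from zero.

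Set $e_h=\max_{i\in I_h}(|x_i^h-\hat x_i^h|+|y_i^h-\hat y_i^h|)$. Let $\zeta_h$ be the distance between the weighted means of $(y_i^h)_{i\in I}$ and $(y_i^h)_{i\in I_h}$, both formed from the full system. The consensus points of the two systems differ by at most $\zeta_h+Ce_h$, so
\[
e_0=0,\qquad e_{h+1}\le C(e_h+\zeta_h).
\]
The set $I_h$ is uniform among the subsets of size $N_h$, and it is independent of the full system. Applying \eqref{eq:MC} to the numerator and to the denominator of the weighted mean gives $\EE\,\zeta_h^2\le Cm/N^2$. Hence $\EE\, e_k^2\le Cm/N^2$.

With common noise, differences of positions evolve linearly, as in \cite{HJK}: we have $x_i^k-x_j^k=G_k(x_i^0-x_j^0)$. The ensemble $(x_i^k)_{i\in I}$ is thus a translate of $(z_i)_{i\in I}$, which satisfies Assumption \ref{ass} on the image of the initial box under $G_k$. The triangle inequality gives $|\sqrt{\cE_k}-\sqrt{\cE}|\le e_k$, and so
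\[
\EE|\cE_k-\cE|\le\EE\, e_k^2+2\big(\EE\, e_k^2\ \EE\,\cE\big)^{1/2}.
\]
For $d\ge2$, Theorem \ref{t:order} shows that $m/N^2=o(\EE\,\cE)$ uniformly in $m\le N/2$, which concludes the proof.
\end{proof}

\end{document}
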